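# Voting Rules that Guarantee an Equilibrium with Keen Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a candidacy game, candidates care about who wins and decide whether to run. Dutta, Jackson and Le Breton showed that full entry is not always an equilibrium under a unanimous, non-dictatorial rule. Lang, Maudet, Polukarov and Cohen-Hadria asked for a characterization of the rules that always have *some* pure equilibrium. We study this question for *keen* equilibria, the pure Nash equilibria in which candidates stay out only if running would harm them. For an odd number $n\ge3$ of voters, no deterministic, anonymous, Pareto-efficient rule that uses majority on pairs guarantees a keen equilibrium, even with four candidates. For neutral rules that are independent of Pareto-dominated candidates, we give two exact characterizations. A deterministic rule of this kind guarantees a keen equilibrium if and only if one fixed voter's favourite wins every election whose winner does not also win all sub-elections containing it. For odd $n\ge3$, exactly one anonymous, Condorcet-consistent randomized rule of this kind has the guarantee: elect the Condorcet winner if there is one, and otherwise the favourite of a uniformly random voter.

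## 1 Introduction

Who runs in an election can matter as much as how the votes are counted. A candidate with no hope of winning may change the result by withdrawing, and this may prompt others to withdraw or return. We ask which voting rules ensure that some set of running candidates is stable. Our assumptions are these:

1. the voters are sincere and are distinct from the candidates;
2. every candidate either runs or stays out;
3. candidates have strict preferences over winners, and like winning best;
4. candidates know the outcome for every set of runners;
5. a candidate who is indifferent between running and staying out runs.

The first four are those of Lang et al. [10]. The fifth is the small-bonus case of the *keen* candidates of [9]. It selects exactly the pure equilibria that survive a small chance of the winner being drawn at random (Section 2.3).

Candidacy games were introduced by Dutta, Jackson and Le Breton [5,6]. They proved that a unanimous rule under which full entry is always an equilibrium is dictatorial. They also proved that sophisticated voting by successive elimination always has a pure equilibrium. Ehlers and Weymark [7] derived the first result from a version of Arrow's theorem, and Rodríguez-Álvarez [15] obtained random dictatorships in the probabilistic setting. Lang et al. [10,11] examined the common rules one by one. Most can fail to have a pure equilibrium, but Copeland always has one when the number of voters is odd. Other work treats strategic voters [3], dynamics [14] and costs of running [12]. Keen candidates are studied in [9], where it is shown that equilibria may be absent or multiple.

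Lang et al. [10] close by asking for a characterization of all rules that guarantee an equilibrium. Without assumption 5, this guarantee says little about most of a rule's decisions. Their proof for Copeland only consults elections in which some candidate loses at most one majority comparison. It therefore applies to any rule that agrees with Copeland there, whatever the rule does elsewhere. The equilibrium it constructs relies on candidates who stay out although running would cost them nothing.

With assumption 5, the guarantee has strong consequences for the whole rule.

- **Impossibility (Theorem 1).** For odd $n\ge3$, no deterministic, anonymous, Pareto-efficient rule that uses majority on pairs has the guarantee. Four candidates suffice. This covers both rules for which ordinary equilibria were shown above to exist.
- **Deterministic rules (Theorem 2).** A neutral rule that ignores Pareto-dominated candidates has the guarantee if and only if it has a *chair*, a voter who decides every election without an undisputed winner.
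- **Randomized rules (Theorem 3).** For odd $n\ge3$, exactly one anonymous, neutral, Condorcet-consistent rule that ignores Pareto-dominated candidates has the guarantee.

The theorems of [5,15] require one prescribed state to be an equilibrium. Ours use stronger side conditions, but allow the equilibrium to be any state.

Section 2 gives the model and two basic lemmas. Section 3 treats four candidates, Section 4 any number of candidates, and Section 5 randomized rules. Section 6 lists open questions.

## 2 Model and preliminaries

### 2.1 Voting rules

Fix a set $N$ of $n\ge2$ voters and an infinite pool of potential candidates. An *election* $Y$ is a nonempty finite set of candidates together with a linear order on it (a *vote*) for each voter. Subsets of $Y$ inherit the restricted votes. We write $Y-y$ for the removal of $y$, and $Y+z$ for an election obtained by inserting a new candidate $z$ in the votes. A voter's *favourite* is the candidate she ranks first.

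A candidate $x$ *dominates* $y$ if all voters prefer $x$ to $y$, and *beats* $y$ if more than half do. A *Condorcet winner* beats all other candidates.

A *randomized rule* $p$ maps each election $Y$ to a lottery $p(Y)=(p_x(Y))_x$ on $Y$. Absent candidates have probability zero. A *deterministic rule* $r$ is the special case that returns a single winner $r(Y)$. A rule is:

- *anonymous* if it is invariant under permutations of the voters;
- *neutral* if it commutes with renamings of the candidates;
- *Pareto-efficient* if dominated candidates never win;
- *Condorcet-consistent* if Condorcet winners win with certainty;
- *majority-extending* if Condorcet winners of two-candidate elections win with certainty;
- *independent of Pareto-dominated alternatives* (IPDA) if $p(Y)=p(Y-y)$ whenever $y$ is dominated in $Y$.

IPDA is Fishburn's reduction condition [8]; see [4] for a recent discussion. It implies Pareto efficiency, and any rule acquires it if dominated candidates are deleted before the count.

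Under neutrality and IPDA, *raising* $x$ in some votes is equivalent to adding a candidate. The newcomer takes the new positions of $x$, and stands directly above $x$ in the votes where $x$ does not move. It dominates $x$ and so replaces it.

Under a deterministic rule, $y\ne r(Y)$ is a *spoiler* in $Y$ if $r(Y-y)\ne r(Y)$. An election with a spoiler is *spoiled*. The winner $w$ of $Y$ is *undisputed* if $r(Z)=w$ whenever $w\in Z\subseteq Y$.

### 2.2 Strategic candidacy

A *candidacy game* consists of a rule, an election $X$, and for each $x\in X$ an injective utility function $U_x:X\to\mathbb R$ that is largest at $x$. A *state* is a nonempty set $Y\subseteq X$ of runners. Each candidate receives its expected utility under $p(Y)$. A sole runner never wants to leave.

### 2.3 Game-theoretic concepts

A state is a *Nash equilibrium* (NE) if no candidate gains by leaving or joining. It is a *keen equilibrium* (KE) if no runner gains by leaving and every other candidate strictly loses by joining. A rule *guarantees a KE* if all its candidacy games have one.

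Suppose that with probability $\varepsilon$ the winner is drawn uniformly among the runners. Joining strictly increases a candidate's expected utility in this draw. Hence, in any given game and for small enough $\varepsilon>0$, the pure equilibria of the perturbed game are exactly the KE of the original one.

**Example 1.** The Copeland rule elects a candidate who beats the most others. Let the majority graph be
$$a\to c,\quad a\to d,\quad c\to d,\quad c\to b,\quad d\to b,\quad b\to a,$$
and break ties in the order $b,a,c,d$. Suppose $c$ prefers $b$ to $a$, $a$ prefers $d$ to $b$, and $d$ prefers $a$ to $b$. With winners in boldface, the following moves are all profitable:
$$\mathbf{a}bcd\;\to\; a\mathbf{b}d\;\to\; b\mathbf{d}\;\to\; b\mathbf{c}d\;\to\;\mathbf{a}bcd .$$
In $a\mathbf{b}c$, candidate $d$ gains by joining. In every other state, some outsider can join and either win or leave the winner unchanged. So there is no KE, although $\mathbf{a}cd$ is an NE.

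### 2.4 Preliminary results

Our first lemma turns a cycle involving two candidates into a game with no KE at all. We write $\mathbf 1_x$ and $\mathbf 1_R$ for indicator vectors.

**Lemma 1.** *Let $p$ be a neutral IPDA rule that guarantees a KE. For an election $S+y+z$ with $S\neq\emptyset$, put*
$$a=p(S),\quad b=p(S+y),\quad c=p(S+z),\quad d=p(S+y+z).$$
*There are no nonnegative vectors $\kappa,\lambda$ with $\kappa_y=\lambda_z=0$ such that*
$$\kappa\cdot(b-a)>0\ge\kappa\cdot(d-c),\tag{1}$$
$$\lambda\cdot(d-b)>0\ge\lambda\cdot(c-a).\tag{2}$$

*Proof.* Suppose they exist. The coordinates of $d-c$ other than $y$ sum to $-d_y\le0$. So either they all vanish, or one is negative. In the second case, slightly increasing $\kappa$ at that coordinate makes both inequalities in (1) strict. In either case we can then perturb $\kappa$ so that its coordinates other than $y$ are positive and distinct. We do the same for $\lambda$, and set $U_y=-\kappa$ and $U_z=-\lambda$.

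For each $x\in S$, insert a twin $x'$ directly below $x$ in every vote. Extend $U_y$ and $U_z$ to the twins by distinct new negative values. Each of $x,x'$ has utility $1$ for itself and $-1$ for the other. On the remaining candidates, $U_x$ takes distinct values in $(-1,1)$ and $U_{x'}=-U_x$.

Both $x$ and $x'$ run in every KE:

- If only $x$ runs, the entry of $x'$ changes nothing.
- If only $x'$ runs, the entry of $x$ just transfers the probability of $x'$ to $x$.
- If neither runs, their entries give the same lottery up to renaming. Their gains from entering sum to twice the entrant's probability, so one gain is nonnegative.

Four states remain, with outcomes $a,b,c,d$. By (1) and (2), $y$ leaves at $b$, $z$ joins at $a$, $y$ joins at $c$, and $z$ leaves at $d$. So there is no KE. ∎

**Lemma 2.** *Let $r$ be a deterministic, neutral IPDA rule that guarantees a KE. If $Y$ is spoiled, then $r(Y+z)\in\{r(Y),z\}$ for every new candidate $z$.*

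*Proof.* Let $y$ be a spoiler, $S=Y-y$, $w=r(Y)$ and $v=r(S)$. If $u=r(Y+z)\notin\{w,z\}$, then $\kappa=\mathbf 1_w$ and $\lambda=\mathbf 1_{\{u,v\}}$ contradict Lemma 1. ∎

For a partition $(A,B,C)$ of the voters, let $T(A,B,C)$ be the following election, with votes written vertically:
$$\begin{array}{|ccc|}\hline A&B&C\\ \hline w&y&v\\ y&v&w\\ v&w&y\\ \hline\end{array}$$
Rotating the three blocks only renames the candidates.

An *expansion* of $T=T(A,B,C)$ is an election $\{v,y\}\cup R$, with $R\neq\emptyset$, in which every voter orders $v$ and $y$ as in $T$, and the voters of $B\cup C$ rank $v$ above all of $R$. Removing $y$ from an expansion makes $v$ the favourite of all of $B\cup C$. A member of $R$ is a *copy* if it stands relative to $v$ and $y$ as $w$ does in $T$.

## 3 Four candidates

This section uses neither neutrality nor IPDA. The following lemma, proved in Appendix A, takes the place of Lemma 2.

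**Lemma 3.** *Let $r$ be deterministic, and let $X$ be a four-candidate election on which every candidacy game has a KE. If $y$ is a spoiler in $X$, then $X-y$ is not spoiled.*

A *cycle* is a three-candidate election whose majority relation is cyclic.

**Theorem 1.** *Let $n\ge3$ be odd. Let $r$ be a deterministic, Pareto-efficient, majority-extending rule under which every four-candidate game has a KE. Then $r$ is not anonymous. If $n\ge7$, there is a voter whose favourite wins every cycle.*

*Proof.* Write $n=2k+1$. Every cycle is spoiled: remove the candidate that its winner beats. Two cycles $abc$ and $abd$ with the same votes on $\{a,b\}$ can be merged into one election $X$. Lemma 3 gives
$$r(X)\in\{r(abc),d\}\cap\{r(abd),c\}.$$
This has two consequences.

(i) We cannot have $r(abc)=a$ and $r(abd)=b$.

(ii) If $c$ wins $abc$, and every voter places $d$ at least as high as $c$ relative to $a$ and $b$, then $d$ wins $abd$. To see this, merge the cycles so that $d$ dominates $c$.

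When $c$ and $d$ have the same positions, (i) and (ii) show that $r$ respects the renaming of one candidate. Hence $r$ is neutral on cycles. By (ii), the winner of a cycle still wins when it is raised, as long as the election remains a cycle.

The *support* of a majority edge $x\to x'$ is the set of voters who prefer $x$ to $x'$. Call a majority *strong* if it supports the winner's outgoing edge in some cycle, and *weak* otherwise. By (i) and neutrality, the winner's incoming edge always has weak support. So the three supports of a cycle never all have the same type. Three majorities are the supports of a cycle exactly when every voter belongs to one or two of them.

Call a majority of size $k+1$ *bare*. Number the voters modulo $n$, and consider the bare majorities $\{jk,jk+1,\dots,jk+k\}$ for $j=0,\dots,n-1$. Cyclically consecutive ones share exactly one voter. As $n$ is odd, two consecutive ones have the same type. Let $h$ be their common voter.

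Every bare majority without $h$ forms a cycle with these two, so it has the opposite type. Every bare majority $M\ni h$ has the original type. This is immediate for $k=1$. For $k\ge2$, take distinct $j,j'\in M-h$; then $M$ forms a cycle with $(N\setminus M)+j$ and $(N\setminus M)+j'$.

Thus the strong bare majorities are either exactly those containing $h$ or exactly those omitting $h$. In particular, $r$ is not anonymous.

Now let $k\ge3$. By raising the winner of a cycle, we can shrink its incoming support to any bare majority inside that support. All these bare majorities are therefore weak. Take $T(A,B,C)$ with $|A|=|C|=k-1$ and $h\in B$. Each of its supports contains a bare majority without $h$. So bare majorities without $h$ are weak, and those with $h$ are strong. It follows that $h$ never belongs to the winner's incoming support.

Finally, suppose the outgoing support $M$ of some winner omits $h$. Split $M$ into sets $A,C$ of size at most $k$, and let $B=N\setminus M$. In the cycle $T(A,B,C)$, only $y$ has an incoming support without $h$, so $y$ wins. That support is the strong majority $M$, a contradiction. Hence $h$ prefers the winner of any cycle to both rivals. ∎

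**Corollary 1.** *For every odd $n\ge3$, there are four-candidate games without a KE under Copeland, Borda, plurality and the uncovered set (with a fixed tie-breaking order), and under sophisticated voting by successive elimination.*

By contrast, with four candidates and odd $n$, Borda and all Condorcet-consistent rules guarantee an NE [10].

## 4 More candidates

### 4.1 A characterization

A voter is a *chair* for $r$ if the winner of every election is either undisputed or her favourite.

**Theorem 2.** *Let $n\ge2$, and let $r$ be a deterministic, neutral IPDA rule. The following are equivalent:*

1. *$r$ guarantees a KE;*
2. *every candidacy game has a KE in which at most one candidate stays out;*
3. *$r$ has a chair.*

For odd $n$ and a Condorcet-consistent rule, the undisputed winners are exactly the Condorcet winners. This gives:

**Corollary 2.** *For odd $n\geq3$, a deterministic, neutral, Condorcet-consistent IPDA rule guarantees a KE if and only if it elects the favourite of one fixed voter whenever there is no Condorcet winner.*

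The main work is to show that 1 implies 3. In Lemmas 4–6, $r$ is a deterministic, neutral IPDA rule that guarantees a KE.

### 4.2 Finding the chair

Call $K\subseteq N$ *winning* if, in a two-candidate election, the candidate preferred by exactly the voters of $K$ wins. Otherwise $K$ is *losing*. By neutrality, exactly one of $K$ and $N\setminus K$ is winning.

**Lemma 4.** *If all voters of a winning coalition $K$ rank $v$ first, then $v$ is an undisputed winner.*

*Proof.* It is enough to show that $v$ wins. Take a counterexample $Y$ of minimum size. If $|Y|\ge3$, every candidate other than $v$ and $r(Y)$ is a spoiler. If $|Y|=2$, add a candidate $v'$ ranked second by $K$ and last by the others. It is dominated by $v$, and it wins when $v$ is removed, so $v$ is a spoiler.

In both cases we have a spoiled election in which $K$ ranks $v$ first and $v$ loses. Add $z$, ranked second by $K$ and first by the others. It dominates everyone except possibly $v$, so $v$ now wins. This contradicts Lemma 2. ∎

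Let $(A,B,C)$ be a partition into losing coalitions, and let $T=T(A,B,C)$. The union of any two blocks is winning. So $T$ is spoiled, whichever candidate wins it.

**Lemma 5.** *If $w$ wins $T$, there is a voter $h\in A$ with the following property. Every expansion $T+t$ in which $h$, and only $h$, prefers $t$ to $w$ is spoiled and is won by $t$.*

*Proof.* By Lemma 4, $y$ is a spoiler in every expansion won by a member of $R$. Starting from $T$ and adding candidates one at a time, Lemma 2 shows that every expansion containing a copy is spoiled and is won by a member of $R$.

Take three copies, with arbitrary votes among them. Compare two copies by the winner of the expansion that contains just those two. This comparison depends only on the votes between them and respects unanimity. It is transitive, because by Lemma 2 the winner among all three copies wins both its comparisons. By Arrow's theorem [1], a comparison with these three properties always follows one voter $h$.

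This proves the property when $t$ is a copy. Any other $T+t$ in the statement is reached from that case by repeatedly moving $t$ down past an adjacent candidate $o\in\{v,y\}$ in one vote. Each step raises $o$, so by Lemma 2 the new winner is $t$ or $o$. As the winner lies in $R$, it is $t$.

Finally, put $t$ directly above $w$ for $h$ and last for everyone else. If $h\in B\cup C$, then $v$ dominates the winner $t$. Hence $h\in A$. ∎

The next lemma passes from these small elections to spoiled elections of any size.

**Lemma 6.** *Let $Y$ be a spoiled election in which the voters of $B$ have a common favourite.*

*(a) If $y$ wins $T$, then that common favourite wins $Y$.*

*(b) If $w$ wins $T$, and $h$ is given by Lemma 5, then $Y$ is won by that common favourite or by the favourite of $h$.*

*Proof.* Name the common favourite $y$. Let $t=y$ in case (a), and let $t$ be the favourite of $h$ in $Y$ in case (b). Add to $Y$ a candidate $v$ ranked first by $C$, second by $B$ and last by $A$.

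We claim that *every spoiled $Z$ with $\{v,y,t\}\subseteq Z\subseteq Y+v$ is won by $t$*. Add to $Z$ a candidate $w$, directly below $v$ for $B\cup C$ and first for $A$. In case (b), make one exception: $h$ ranks $w$ second, below $t$. Then $w$ dominates all of $Z\setminus\{v,y,t\}$. After deleting those candidates, we are in one of three cases.

- In case (a), the election is $T$, which $t=y$ wins.
- In case (b) with $t\ne y$, it is an election $T+t$ of Lemma 5, which $t$ wins.
- In case (b) with $t=y$, it is $T$ with $y$ raised to the top of $h$'s vote. Consider $T+t'$, where $t'$ is first for $h$ and last for the others. This election is spoiled and won by $t'$. Raising $y$ to the top of $h$'s vote makes $t'$ dominated, so $y$ wins by Lemma 2.

Thus $r(Z+w)=t$, and Lemma 2 gives the claim.

Let $u=r(Y+v)$, and suppose $u\notin\{y,t\}$. Remove the candidates outside $\{u,v,y,t\}$ one at a time. By the claim and induction, every election along the way, including the last, is unspoiled and is won by $u$. If $u\ne v$, then $y$ is a spoiler by Lemma 4. If $u=v$, recall that $y$ wins $\{v,y\}$; so $t\ne y$ and $t$ is a spoiler. Both cases are contradictions.

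Hence $u\in\{y,t\}$. As $Y$ is spoiled, Lemma 2 gives $r(Y)=u$. ∎

*Proof of Theorem 2.* Clearly 2 implies 1.

To see that 3 implies 2, suppose the full state $X$ is not a KE. Some $y$ gains by leaving, and $y$ must be a spoiler. So $r(X)$ is not undisputed, and it is the chair's favourite. This candidate is still her favourite in $X-y$ but loses there. The winner of $X-y$ is therefore undisputed, and no runner gains by leaving. Since $y$ strictly loses by returning, $X-y$ is a KE.

Now assume 1. If a single voter forms a winning coalition, she is a chair by Lemma 4. Otherwise, for every minimal winning coalition $K$ and every $i\in K$, the sets $N\setminus K$, $\{i\}$ and $K-i$ are all losing.

Take one such partition and rotate it so that $y$ wins the associated election $T$. Lemma 6(a) gives a losing coalition $B_0$ whose common favourite, when there is one, wins any spoiled election. Choose a minimal winning coalition $K\subseteq N\setminus B_0$. For $i\in K$, let
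$$T_i=T(N\setminus K,\{i\},K-i).$$
This election is spoiled and $B_0$ ranks $w$ first, so $w$ wins. Let $h_i\notin K$ be the voter given by Lemma 5. By Lemma 6(b),
$$\text{every spoiled election is won by the favourite of $i$ or of $h_i$.}\tag{3}$$

For $j\in K$, apply (3) to $T_j+t$, where $t$ is first for $h_j$ and last for the others. This election is spoiled and won by $t$, so $h_j\in\{i,h_i\}$. Since $h_j\notin K$, all the $h_i$ equal one voter $h$.

If the winner of a spoiled election were not the favourite of $h$, then by (3) it would be the favourite of every voter in $K$. It would then be undisputed, which is impossible. So the favourite of $h$ wins every spoiled election.

Finally, let $t$ be the favourite of $h$ in $Y$, and suppose $u=r(Y)\ne t$. Given $Z$ with $u\in Z\subseteq Y$, remove the members of $Y\setminus Z$ one at a time, taking $t$ last if it is among them. Before each removal, $t$ is present and loses, so there is no spoiler. Hence $r(Z)=u$, and $h$ is a chair. ∎

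IPDA cannot be weakened to Pareto efficiency in Theorem 2. Let voter 2 dictate when three or four candidates run, and voter 1 otherwise. This rule has no chair. Yet a spoiler's withdrawal always leaves two or four candidates, where there are no spoilers, so a KE always exists.

## 5 Randomized rules

### 5.1 A positive result, and its uniqueness

Let $\mathrm{RD}_x(Y)$ be the fraction of voters whose favourite in $Y$ is $x$. This is uniform *random dictatorship*. Let CRD be the rule that elects the Condorcet winner if there is one, and uses RD otherwise. The rule itself is folklore.

**Theorem 3.** *Let $n\ge3$ be odd. An anonymous, neutral, Condorcet-consistent IPDA randomized rule guarantees a KE if and only if it is CRD. Under CRD, every game has a KE in which at most one candidate stays out.*

In particular, maximal lotteries [2], which have these four properties for odd $n$, do not guarantee a KE.

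*Proof that CRD has the stated properties.* Deleting a dominated candidate changes neither the favourites nor the existence or identity of a Condorcet winner. So CRD is IPDA, and the other three axioms are clear.

If $X$ has a Condorcet winner, it is a KE. If neither $X$ nor $X-y$ has one, the withdrawal of $y$ only passes its own probability to others, so $y$ does not gain. Hence, if some $y$ gains by leaving $X$, then $X-y$ has a Condorcet winner and is a KE. ∎

For the converse, let $n=2k+1$, and let $p$ satisfy the four axioms and guarantee a KE. We first determine $p$ on certain expansions and then on all elections.

### 5.2 Expansions of a cycle

Let $T=T(A,B,C)$, with blocks of size at most $k$. An expansion $Y$ is *live* if $R$ has positive probability. For a live $Y$ and $x\ne v$, put
$$q_x(Y)=\frac{p_x(Y)}{1-p_v(Y)}.$$
The entry of $z$ into $Y$ is *regular* if $p_u(Y+z)\le p_u(Y)$ for all $u\in Y$.

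**Lemma 7.** *Let $Y$ be a live expansion.*

*(a) If adding $z$ to $R$ gives an expansion, that expansion is live. Moreover, either the entry is regular, or $q_x(Y+z)\ge q_x(Y)$ for all $x\in R$.*

*(b) Raising $v$ does not increase the probability of any other candidate.*

*(c) If raising $y$ gives an expansion, it increases neither $p_v$ nor any ratio $p_x/(1-p_v)$ with $x\in R$.*

*Proof.* Apply Lemma 1 with $S=Y-y$, so that $a=\mathbf 1_v$ and $b=p(Y)$.

(a) Here $c=\mathbf 1_v$. A regular entry clearly preserves liveness. If the entry is not regular, some $\lambda=\mathbf 1_u$ satisfies (2). For $x\in R$ and $0\le s<q_x(Y)$, the vector $\kappa=\mathbf 1_x+s\mathbf 1_v$ has $\kappa\cdot(b-a)>0$. Therefore
$$\kappa\cdot(d-c)=d_x-s(1-d_v)>0.$$
This gives liveness and $q_x(Y+z)\ge q_x(Y)$.

(b) Let $z$ be the raised version of $v$, so that $c=\mathbf 1_z$. Then $\kappa=\mathbf 1_R+\mathbf 1_z$ satisfies (1). Taking $\lambda=\mathbf 1_u$ for $u\in R+y$ gives $d_u\le b_u$.

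(c) Let $z$ be the raised version of $y$, so that $d=c$. Then $\kappa=\mathbf 1_R$ satisfies (1). Taking $\lambda=\mathbf 1_v$ gives $d_v\le b_v<1$. Next take $s=d_x/(1-d_v)$ and $\lambda=\mathbf 1_x+s\mathbf 1_v$. Then $\lambda\cdot a=\lambda\cdot c=\lambda\cdot d=s$. Hence $\lambda\cdot b\ge s$, that is, $q_x(Y)\ge s$. ∎

We can always add a copy that dominates all of $R$, which reduces the election to $T$. By (a), this entry into a live expansion is regular. In particular,
$$\text{if $T$ has a live expansion, then } p_w(T)>0.\tag{4}$$

**Lemma 8.** *Suppose $m=p_w(T)>0$, and let $Y$ be an expansion containing a copy. For $x\in R$, let $f_x$ be the fraction of $A$ that ranks $x$ first among $R$. Then*
$$p_y(Y)=p_y(T)\qquad\text{and}\qquad p_x(Y)\le mf_x\quad(x\in R).$$
*If $R$ consists of copies, or if $p_y(T)>0$, then all these are equalities and $p_v(Y)=p_v(T)$.*

*Proof.* Build $Y$ from $T$ by adding candidates one at a time, and then return to $T$ by adding a dominating copy. All these elections are live. Neither alternative of Lemma 7(a) increases $q_y$. So $q_y$ is constant on the expansions that contain a copy.

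The last entry is regular, so $p_y(Y)\ge p_y(T)$ and $p_v(Y)\ge p_v(T)$. As $q_y$ is constant, we get $p_y(Y)=p_y(T)$. If $p_y(T)>0$, we also get $p_v(Y)=p_v(T)$.

Constancy of $q_y$ also sharpens Lemma 7(a) on these expansions. In the second alternative, all the $q_x$ stay unchanged and the entrant gets probability zero. So no entry increases any $q_x$, and an entry that gives the entrant positive probability is regular.

*Copies only.* Suppose $R$ consists of copies. Removing a member with positive probability and using induction on $|R|$ gives $p_v(Y)\le p_v(T)$, hence equality. So $g_x(R)=p_x(Y)/m$ is a lottery on $R$, and adding a copy never increases $g_x$.

We show that $g$ is a weighted random dictatorship, in the spirit of Pattanaik and Peleg [13]. For two copies, let $\alpha(G)$ be the $g$-probability of the one preferred by exactly $G$. Then $\alpha(G)+\alpha(N\setminus G)=1$.

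Suppose exactly the voters of $G$ rank $x$ first among $R$. Add a copy that comes second among the copies for $G$, and first for the others. It dominates $R-x$, so $g_x(R)\ge\alpha(G)$.

Now arrange three copies as in $T(G_1,G_2,G_3)$. The favourite of $G_i$ has $g$-probability at least $\alpha(G_i)$. It also has at most $\alpha(G_i)$, since exactly $G_i$ prefers it to one of its rivals. Thus $\alpha(G_1)+\alpha(G_2)+\alpha(G_3)=1$ for every partition, and $\alpha$ is additive. The lower bounds $g_x(R)\ge\alpha(G)$ therefore sum to one and are equalities.

*The general case.* Let $\bar Y$ be the expansion by copies that has the same votes on $R$ as $Y$. We obtain $Y$ from $\bar Y$ by first raising $y$ and then raising $v$. The intermediate election is an expansion containing a copy.

By Lemma 7(c), the first step increases neither $p_v$ nor any $q_x$ with $x\in R$. But $p_v$ is already at its minimum $p_v(T)$, and $q_y$ is constant, so the lottery does not change. Lemma 7(b) then gives $p_x(Y)\le p_x(\bar Y)$ for $x\in R$.

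Apply this to $T+x$, where $x$ is directly above $w$ for $B\cup C$ and last for $A$. Since $v$ dominates $x$, we get $m\le m\,\alpha(A)$. So $\alpha(A)=1$, and by anonymity $\alpha$ is uniform on $A$. Hence $p_x(\bar Y)=mf_x$, which proves the bounds. They are equalities whenever $p_v(Y)=p_v(T)$. ∎

**Lemma 9.** *If $|A|=|C|=k$ and $B=\{i\}$, then $p=\mathrm{RD}$ on every expansion of $T$ by copies.*

*Proof.* Let $m_w,m_y,m_v$ be the probabilities in $T$. By Lemma 8, it is enough to show that $m_w=m_v=km_y$. For $k=1$, this follows from anonymity and neutrality.

For $k\ge2$, pick $j\in A$ and let $Y$ be the election
$$\begin{array}{|cccc|}\hline j&A-j&i&C\\ \hline x&w&y&v\\ w&y&v&x\\ y&v&w&w\\ v&x&x&y\\ \hline\end{array}$$
It is an expansion of $T$ with copy $w$. It is also an expansion of $T'=T(A-j+i,\,C,\,\{j\})$, where $y,v,x$ play the roles of $w,y,v$. By anonymity and neutrality, these three roles have probabilities $m_v,m_w,m_y$ in $T'$.

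First, $m_w>0$. Otherwise $m_y$ or $m_v$ is positive, and we contradict (4) in either case.

- Suppose $m_y>0$. Change the votes of $A-j$ in $T$ to $y\succ v\succ w$. The result is an expansion of $T$. It is also a cycle with block sizes $1,k,k$, in which $w$ has probability $m_y$. So it is live.
- Suppose $m_v>0$. Lemma 8 for $T'$ gives $p_v(Y)=m_w=0$ and $p_y(Y)\le m_v/k<1$. So $Y$ is a live expansion of $T$.

Next, $m_v>0$. Otherwise (4), applied to $T'$, gives $p_w(Y)=p_y(Y)=0$. The entry of $x$ into $T$ then lowers $q_w$, so it is regular, and $p_v(Y)=0$. This leaves $p_x(Y)=1$, whereas Lemma 8 gives $p_x(Y)\le m_w/k<1$.

The equality case of Lemma 8 for $T'$ now gives $p_y(Y)=m_v/k$ and $p_v(Y)=m_w$. Lemma 8 for $T$ gives $m_y=p_y(Y)>0$, and then $p_v(Y)=m_v$. Hence $m_w=m_v=km_y$. ∎

### 5.3 Arbitrary elections

Call a candidate *marginal* if it is first in one vote and last in all others. Suppose an election $Z$ with at least two candidates contains a marginal candidate $e$, the favourite of voter $i$. Choose any set $C$ of $k$ other voters. Add $z$, ranked first by $C$, second by $i$ and last by the remaining $k$ voters. The result is an expansion by copies, with $e$ and $z$ in the roles of $y$ and $v$. By Lemma 9,
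$$p(Z+z)=\mathrm{RD}(Z+z).\tag{5}$$

*End of the proof of Theorem 3.* Let $Y$ have no Condorcet winner, and write $b=p(Y)$ and $\rho=\mathrm{RD}(Y)$. We must show $b=\rho$. Suppose instead that $b_w>\rho_w$ for some $w$. No candidate is the favourite of more than $k$ voters. So, given $i$ and a candidate $u$, we can choose $C$ in (5) to avoid all voters whose favourite is $u$.

**Step 1.** Assume that $Y$ is partitioned into nonempty sets $M$ and $E$, where:

- each member of $E$ is first in one vote and below all of $M$ in every other vote;
- $E$ contains a marginal candidate $e$, the favourite of voter $i$.

Members of $M$ beat members of $E$. So an election of this form has a Condorcet winner exactly when $M$ has one, and in our case $|M|\ge3$. We use induction, first on the number of voters whose favourite is in $M$, and then on $|M|$.

*Case 1: some $y\in M$, $y\neq w$, is the favourite of a voter $j$.* Add two candidates $e'$ and $y'$. The vote of $j$ now begins $y\succ e'\succ y'$. In the other votes, $y'$ is directly below $y$. Candidate $e'$ is last for $i$, and next to last for the voters other than $i$ and $j$.

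Call this election $S+y$. Both new candidates are dominated by $y$, so $p(S+y)=b$. The election $S$ has the partition $M-y+y'$, $E+e'$. It has no Condorcet winner, and one voter fewer has her favourite in the first part. By induction $a=p(S)=\mathrm{RD}(S)$, which agrees with $\rho$ on $Y-y$.

Choose $u$ with $b_u<\rho_u$. Add $z$ as in (5), taking no first place from $u$. Both $c=p(S+z)$ and $d=p(S+y+z)$ are given by RD. Therefore
$$b_w>a_w,\qquad d_w=c_w,\qquad d_u=\rho_u>b_u,\qquad c_u\le a_u,\tag{6}$$
where both sides of the last inequality vanish if $u=y$. Now $\kappa=\mathbf 1_w$ and $\lambda=\mathbf 1_u$ contradict Lemma 1.

*Case 2: no member of $M$ other than $w$ is anyone's favourite.* There is at most one $y$ for which $w$ is the Condorcet winner of $Y-y$. Choose a different $y\in M$ with $y\neq w$, and let $S=Y-y$. Then $\mathrm{RD}(S)=\rho$. If $S$ has no Condorcet winner, induction gives $a=\rho$, and we reach (6) as before.

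Otherwise $S$ has a Condorcet winner $x\in M$ with $x\ne w$. So $a=\mathbf 1_x$ and $\rho_x=0$. The numbers $b_u-\rho_u(1-b_x)$, for $u\ne x$, sum to zero, and the one for $w$ is positive. Hence some $u\ne x$ has $b_u+\rho_ub_x<\rho_u$.

Add $z$ as in (5), taking no first place from $u$. Then $c=d$, $d_u=\rho_u$ and $d_x=0$. The vector $\kappa=\mathbf 1_w$ satisfies (1). For $\lambda=\mathbf 1_u+\rho_u\mathbf 1_x$ we have
$$\lambda\cdot a=\lambda\cdot c=\lambda\cdot d=\rho_u>\lambda\cdot b,$$
so (2) holds too. This contradicts Lemma 1.

Taking $E=\{e\}$, we conclude that $p=\mathrm{RD}$ on every election that has a marginal candidate and no Condorcet winner.

**Step 2.** Now let $Y$ be any election without a Condorcet winner. Some $y\ne w$ is the favourite of a voter $j$. Add $e'$ and $y'$ as in Case 1, but put $e'$ last in every vote except that of $j$. Call the result $S+y$. Again $p(S+y)=b$, and $e'$ is marginal in $S$.

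Choose $u$ with $b_u<\rho_u$. Add a marginal candidate $z$, ranked first by a voter whose favourite in $Y$ is not $u$. Each of $S$, $S+z$ and $S+y+z$ has a marginal candidate and no Condorcet winner. By Step 1, all three are decided by RD. So (6) holds, contradicting Lemma 1 once more. ∎

## 6 Conclusions

The table collects our results. A star means that $n\ge3$ is odd.

| Rules | Conditions | Rules that guarantee a KE |
|---|---|---|
| deterministic* | anonymous, Pareto-efficient, majority-extending | none, even for four candidates |
| deterministic | neutral, IPDA | exactly those with a chair |
| deterministic* | neutral, IPDA, Condorcet-consistent | Condorcet winner, else a fixed voter's favourite |
| randomized* | anonymous, neutral, IPDA, Condorcet-consistent | only CRD |

In the last three rows, a rule that guarantees a KE guarantees one within a single withdrawal of full entry.

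Several questions remain. We have not characterized the rules that guarantee an ordinary NE. We do not know whether the anonymity conclusion of Theorem 1 holds without the majority condition on pairs. Nor do we know whether dropping anonymity from Theorem 3 simply replaces uniform random dictatorship by a weighted one.

## Appendix A

**Lemma 3.** *Let $r$ be deterministic, and let $X$ be a four-candidate election on which every candidacy game has a KE. If $y$ is a spoiler in $X$, then $X-y$ is not spoiled.*

*Proof.* Write $w=r(X)$ and $o_x=r(X-x)$. Suppose $y$ is a spoiler in $X$ and $z$ is a spoiler in $X-y$. Put $v=o_y$ and $u=r(X-y-z)$, so that $X=\{y,z,u,v\}$. Call the pair $(y,z)$ *special* if $o_z=v$ and $u=w$. Choose a special pair if one exists.

Each candidate ranks itself first, and ranks its rivals as follows.

- Candidate $y$ ranks $v$ best.
- Candidate $z$ prefers $u$ to $v$, and weakly prefers $w$ to $o_z$. These requirements are compatible because $w\ne v$.
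- Each $x\in\{u,v\}$ ranks $w$ best (unless $x=w$), and then $o_x$ (unless $o_x=w$).

In $X$, candidate $y$ leaves. In $X-y$, candidate $z$ leaves. In any other $X-x$, candidate $x$ joins. In a singleton state, any outsider joins, since it either wins or changes nothing.

So a KE must be a pair $\{s,t\}$, say with winner $t$. Each of the two outsiders must elect $s$ by joining, and must prefer $t$ to $s$. In particular, $o_x=s$ for both outsiders $x$.

Candidate $y$ prefers no rival to $o_y$, so it is not an outsider. Hence some outsider $x$ lies in $\{u,v\}$. The only rival that $x$ can prefer to $o_x$ is $w$, so $t=w$.

The two outsiders therefore form a special pair, and so our chosen pair $(y,z)$ is special. This gives $t=w=u$ and $s=y$. Then $z$ is an outsider and $o_z=y$, contradicting $o_z=v$. The game has no KE. ∎
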